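# When a Larger Language Makes Boundary Sets Small

Claude

*Autonomous unpublished manuscript*

## Abstract

The boundary sets of a version space can be exponentially large. Since they depend on the concept description language, one may hope to shrink them by adding concepts to the language. This paper determines exactly when that is possible, for finite languages and for version spaces in Hirsh's general sense of convex, definite sets. An enlargement with definitions of polynomial length and boundary sets of polynomial size exists if and only if, for suitable polynomial parameters, neither the language nor its complement contains a *disperser*: a family of rare concepts, any small fraction of which covers many instances. The least possible degree of polynomial growth is also determined exactly. For conjunctions over $n$ Boolean attributes and any fixed $\eta>0$, every enlargement of polynomial definition length has $G$-sets of size $2^{(1-\eta)n}$ on polynomially many examples.

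Mitchell's version spaces must hold every consistent concept of the enlarged language, and for them the criterion is necessary but not sufficient. In that setting the paper characterizes when constant size can be reached with finite VC dimension. It also obtains polynomial size for concepts built from a fixed number of polynomial equations, of fixed degree, in a fixed number of integer attributes. All bounds concern size and not running time.

## 1 Introduction and Motivation

Mitchell [1982] represents the concepts consistent with a sample by the most specific and the most general among them, the boundary sets $S$ and $G$. Haussler [1988] showed that $G$ can be exponentially large even for conjunctions. Hirsh [1991] identified the sets that have a boundary-set representation. He closed by asking when exponential growth occurs and how it can be avoided.

Hirsh's paper suggests a way to avoid it. His example of an intersection without boundary sets arises because one concept is missing from the language, and it disappears when that concept is added. Adding concepts can also shrink boundary sets, since one new concept may lie above many old members of $G$. Some limit on the additions is needed. The language of all sets has singleton boundary sets, but it merely memorizes the data. This leads to the following problem.

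Given:

- *Concept Description Language:* At most $2^n$ concepts over at most $2^n$ instances.

Determine:

- Whether there is a larger language, with definitions of length polynomial in $n$, in which the result of learning from any $m$ examples has boundary sets of size polynomial in $n$ and $m$.

The larger language is chosen once, before the examples or their number are known.

This paper solves the problem for version spaces in Hirsh's general sense. The only obstacle is a disperser (Theorem 3), and the best degree of growth in $m$ equals a covering exponent of the original language (Theorem 4). The main step turns approximate covers, each tailored to one probability distribution, into a single language that represents every sample exactly.

These results matter for three reasons. First, they apply to every finite language, with no assumption about its partial order. Second, they show that Haussler's difficulty is inherent in conjunctions. No enlargement with definitions of polynomial length removes it, even under a different partial order (Theorem 5). Third, Hirsh's version spaces turn out to be exponentially more compact than Mitchell's for some languages (Theorem 6). Theorems 7 and 8 describe cases in which enlargement succeeds for Mitchell's version spaces as well.

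## 2 Background

A subset of a partially ordered language is *convex* if it contains everything lying between two of its members. It is *definite* if each member lies above a minimal member and below a maximal one. Hirsh [1991] proved that these two conditions together are equivalent to representability by boundary sets, and he called any such subset a version space. Finite subsets are always definite. Gunter *et al.* [1997] studied when boundary sets are finite.

Earlier work on size keeps the language fixed. Smith and Rosenbloom [1990] control how the data are processed. Hirsh [1992] and Hirsh *et al.* [2004] replace one or both boundary sets by the examples themselves. For monotone conjunctions $G$ is a family of minimal transversals, and Yolov [2016] bounds such families for hypergraphs of bounded rank.

Haussler's lower bound does not survive enlargement. It uses only $n/2$ negative examples, and adding the complements of all sets of that size makes its $G$-set a singleton. Enlargement is known to help with a different difficulty, the computational hardness of learning [Pitt and Valiant, 1988].

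Several tools used below have other origins. Containers for concept classes were studied by Braverman *et al.* [2021] and Dutta *et al.* [2022], and dispersers go back to Sipser [1988]. The closest precedents for Theorem 2 are cuttings and cell decompositions [Chazelle, 1993; Chernikov *et al.*, 2020]. These start from a supply of simply described cells and derive approximate covers. Theorem 2 goes in the opposite direction and assumes no geometric or logical structure.

## 3 Terminology and Notation

A concept is identified with its extension, a subset of the instance space $X$. A *language* $L$ is a nonempty set of concepts ordered by inclusion, and $L^c$ is the language of their complements. Except in Sections 6.2 and 6.3, $|X|\le 2^n$ and $|L|\le 2^n$ for an integer $n\ge1$. A *family* of languages has one such $L_n$ for each $n$. Logarithms written "log" are binary. Polynomials used as bounds have positive integer coefficients.

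A *sample* $A$ consists of finite sets $P$ and $N$ of positive and negative examples. A concept is *consistent* with $A$ if it contains $P$ and is disjoint from $N$. The consistent concepts of $L$ form the set $VS(A)$.

**Definition 1** *An enlargement of $L$ is a language $L'\supseteq L$ on the same instances. It has definition length $d$, a positive integer, if $|L'|\le 2^d$.*

Definition length $d$ implies VC dimension at most $d$. By Sauer's lemma, VC dimension $v\ge1$ implies definition length $(n+1)v$. Polynomial definition length is therefore the same as learnability from polynomially many examples.

**Definition 2** *A version space $W\subseteq L'$ represents $A$ if all its members are consistent with $A$ and $W\cap L=VS(A)$.*

Thus $W$ keeps exactly the original concepts that fit the data, together with some added concepts that also fit. The set of *all* consistent concepts of $L'$ is one such $W$. It is Mitchell's version space in $L'$, and will be called *consistency-based*.

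**Definition 3** *An upper cover for $N\subseteq X$ is a set $G\subseteq L'$ of concepts disjoint from $N$, such that every $c\in L$ disjoint from $N$ is contained in a member of $G$. The least $b$ such that every $N$ with $|N|\le m$ has an upper cover of size at most $b$ is written $g(m)$.*

*A lower cover for $P\subseteq X$ is a set $S\subseteq L'$ of concepts containing $P$, such that every $c\in L$ containing $P$ contains a member of $S$. The corresponding bound is written $s(m)$.*

These two functions are the boundary-set sizes in question.

**Lemma 1** *Every sample of at most $m$ examples is represented by a version space with at most $s(m)$ minimal and $g(m)$ maximal elements. Neither bound can be lowered.*

**Proof:** Take covers $S$ and $G$ for $P$ and $N$, and let
$$W=\{h\in L'\mid \exists\, a\in S,\ b\in G \text{ with } a\subseteq h\subseteq b\}.$$
This set is convex and finite, its members are consistent, and it includes $VS(A)$. If $a\subseteq h\subseteq b$ as above, then $a$ and $b$ belong to $W$. Hence $\mathrm{Min}(W)\subseteq S$ and $\mathrm{Max}(W)\subseteq G$.

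Conversely, if $W$ represents a sample with no positive examples, then $\mathrm{Max}(W)$ is an upper cover for $N$. The argument for lower covers is symmetric. □

Lower covers for $L$ are the complements of upper covers for $L^c$. An enlargement for each purpose can be merged into one at the cost of one bit of definition length. Most statements are therefore made only for $g$.

## 4 A Criterion for Small Boundary Sets

This section introduces a quantity that depends only on $L$, and shows that it bounds the best possible $g(m)$ from both sides.

### 4.1 Containers and Dispersers

Given a probability distribution $\mu$ on $X$, call a set *$\varepsilon$-rare* if its probability is at most $\varepsilon$.

**Definition 4** *For $0<\varepsilon\le\delta$, the container number $\kappa(\varepsilon,\delta)$ is the least $K$ with the following property. For every $\mu$ there are at most $K$ sets, each $\delta$-rare, such that every $\varepsilon$-rare concept of $L$ is contained in one of them.*

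These sets are the *containers*. They may be arbitrary subsets of $X$, and they may depend on $\mu$ in any way. Decreasing $\varepsilon$ or increasing $\delta$ cannot increase $\kappa$.

**Definition 5** *For a positive integer $K$, an $(\varepsilon,\delta,K)$-disperser in $L$ is a distribution $\mu$ and a nonempty set $D\subseteq L$ of $\varepsilon$-rare concepts, such that the union of any $|D|/K$ or more members of $D$ has probability greater than $\delta$.*

**Examples:**

1. Take $k$ disjoint groups of $q$ instances, with $\mu$ uniform on them. Suppose that for every choice of one instance per group, some concept covers the chosen instances and no others in the groups. These $q^k$ concepts are $1/q$-rare. A $\delta$-rare set holds at most $\delta kq$ of the instances. By the inequality of arithmetic and geometric means, it includes at most $(\delta q)^k$ of the choices. Hence $\kappa(1/q,\delta)\ge\delta^{-k}$.

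2. Let $L$ consist of the $q^2$ nonvertical lines in the plane over a field with $q$ elements. Any $q$ lines cover at least $q^2-\binom q2>q^2/2$ points. With the uniform distribution, $L$ is therefore a $(1/q,1/2,q)$-disperser.

**Lemma 2** *If $L$ contains an $(\varepsilon,\delta,K)$-disperser, then $\kappa(\varepsilon,\delta)>K$. Otherwise $\kappa(\varepsilon,\delta)\le nK$.*

**Proof:** If $K$ containers sufficed for a disperser, one would contain at least $|D|/K$ members of $D$. It could not be $\delta$-rare.

If there is no disperser, fix $\mu$ and cover the $\varepsilon$-rare concepts greedily. At each step, at least a $1/K$ fraction of those remaining have a $\delta$-rare union, which becomes a container. After $nK$ steps at most $2^ne^{-n}<1$ concepts remain. □

### 4.2 From Boundary Sets to Containers

The first direction uses the argument of Occam's razor [Blumer *et al.*, 1987]: a concept with a short definition that avoids a random sample is probably rare.

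**Theorem 1** *For every enlargement of definition length $d$ and every $m\ge2$,*
$$\kappa\!\left(\frac1m,\frac{d+3}{m}\right)\le 6n\,g(m).$$

**Proof:** Fix $\mu$ and put $\delta=(d+3)/m$. Form $N$ by $m$ independent draws from $\mu$, and choose an upper cover for $N$ of size at most $g(m)$.

The probability that some member of $L'$ avoids $N$ without being $\delta$-rare is at most $2^de^{-\delta m}<1/8$. A given $1/m$-rare concept $c\in L$ avoids $N$ with probability at least $(1-1/m)^m\ge1/4$. So with probability at least $1/8$, the concept $c$ is contained in a $\delta$-rare member of the cover.

Repeat the experiment $6n$ times and keep the $\delta$-rare members of all the covers. The expected number of $1/m$-rare concepts left uncovered is at most $2^n(7/8)^{6n}<1$. Some outcome therefore covers them all. □

### 4.3 From Containers to Boundary Sets

The converse faces two difficulties. Containers need not have short definitions, and they may still contain some of the negative examples.

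The next lemma removes the first difficulty. It uses the elimination and promotion steps of Littlestone's [1988] Winnow. The idea that a short record of such steps can stand in for a distribution appears in Trevisan *et al.* [2009] and Hardt and Rothblum [2010].

**Lemma 3** *Suppose $\kappa(\varepsilon,\delta)\le K$. There is a collection $\mathcal C$ of at most $2^{(n+1)(n/\varepsilon+1)}$ sets with the following property. For every nonempty $N\subseteq X$ there is a list of at most $K$ members of $\mathcal C$ such that*

1. *every $c\in L$ disjoint from $N$ is contained in a listed set, and*
2. *every listed set contains at most $3\delta|N|$ members of $N$.*

**Proof:** For each distribution $\rho$ on $X$, fix a shortest list of containers as in Definition 4. Its length is at most $K$. It is also at most $2^n$, since each $\varepsilon$-rare concept could be its own container.

Given $N$, start with weight $w(x)=1$ on every instance. Write $Z$ for the total weight and $\rho=w/Z$. Apply the following steps for as long as either is possible.

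- *Elimination.* If some $c\in L$ is disjoint from $N$ and has $\rho(c)>\varepsilon$, set the weights on $c$ to zero.
- *Promotion.* If some container in the list for $\rho$ holds more than $3\delta|N|$ members of $N$, double the weights on that container.

Members of $N$ always keep positive weight. Hence
$$\Phi=\ln Z-\frac1{|N|}\sum_{x\in N}\ln w(x)$$
is defined and nonnegative. Initially it equals $\ln|X|\le n$.

An elimination lowers $\ln Z$ by more than $\varepsilon$ and leaves the average unchanged. A promotion raises $\ln Z$ by at most $\delta$, because the container is $\delta$-rare. It raises the average by more than $3\delta\ln2>2\delta$. Since $\delta\ge\varepsilon$, each step lowers $\Phi$ by more than $\varepsilon$. The process thus stops within $n/\varepsilon$ steps.

When it stops, every concept disjoint from $N$ is $\varepsilon$-rare under $\rho$. The list for $\rho$ then has both required properties.

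It remains to count the sets that can appear. A step is specified by a concept of $L$ or by a position in the current list, so there are at most $2^{n+1}$ possibilities for it. The sequence of steps determines $\rho$ without any knowledge of $N$. Over all $N$, at most $2\cdot2^{(n+1)n/\varepsilon}$ distributions can therefore be reached. Each has at most $2^n$ containers in its list. Let $\mathcal C$ consist of all these containers. □

The second difficulty is removed by repetition, as in hierarchical cuttings [Chazelle, 1993].

**Theorem 2** *Suppose $\varepsilon\le\delta\le1/6$ and $\kappa(\varepsilon,\delta)\le K$, where $K\ge1$. Then $L$ has an enlargement of definition length $O(n^3/\varepsilon)$ in which, for every $m\ge1$,*
$$g(m)\le K\cdot m^{\log K/\log(1/(3\delta))}.$$

**Proof:** Let $L'$ consist of $L$ and all intersections of at most $n+1$ members of $\mathcal C$, including the empty intersection $X$. Its definition length is $O(n^3/\varepsilon)$. For each nonempty set of instances, fix a list as in Lemma 3.

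Let $|N|\le m$, and let $c\in L$ be disjoint from $N$. Put $N_0=N$. While $N_{i-1}$ is nonempty, choose a set $h_i\supseteq c$ from the list for $N_{i-1}$, and put $N_i=N_{i-1}\cap h_i$. The choice is possible because $c$ is disjoint from $N_{i-1}$.

Since $|N_i|\le3\delta|N_{i-1}|$, the process ends after
$$r\le1+\frac{\log m}{\log(1/(3\delta))}$$
rounds. Also $r\le n+1$, because $|N|\le2^n$ and $3\delta\le1/2$. The set $h_1\cap\dots\cap h_r$ thus belongs to $L'$. It contains $c$ and is disjoint from $N$.

As $c$ varies, these sets form an upper cover for $N$. The earlier choices determine the list used in each round, and that list offers at most $K$ choices. The cover therefore has size at most $K^{1+\log m/\log(1/(3\delta))}$. □

### 4.4 The Criterion

Lau *et al.* [2000] allow a version space to use a partial order other than generality. The criterion covers this possibility too.

**Theorem 3 (Criterion for Polynomial Boundary Sets)** *For any family of languages $L_n$, the following are equivalent.*

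1. *There are enlargements of polynomial definition length in which $s(m)$ and $g(m)$ are bounded by a polynomial in $n$ and $m$.*
2. *There are sets $Q_n\supseteq L_n$, with arbitrary partial orders and with $\log|Q_n|$ polynomially bounded, that have the following property. For every sample $A$ of $m$ examples, some convex $W\subseteq Q_n$ satisfies $W\cap L_n=VS(A)$ and has boundary sets of size polynomial in $n$ and $m$.*
3. *For some polynomial $p$ and every $n$, neither $L_n$ nor $L_n^c$ contains a $\big(1/p(n),\,1/(6n),\,p(n)\big)$-disperser.*

**Proof:** Lemma 1 shows that (1) implies (2).

Suppose (2) holds, with $|Q_n|\le2^d$ and boundary sets of size at most $b$. For each pair of elements of $Q_n$, take the concepts of $L_n$ lying between them, and add their union and their intersection to $L_n$. This enlargement has definition length $2d+2$. A finite convex $W$ is the union of the at most $b^2$ intervals between its minimal and its maximal elements. For a sample of negative examples, the unions belonging to these intervals form an upper cover. For a sample of positive examples, the intersections form a lower cover. Hence $s(m),g(m)\le b^2$, and (1) holds.

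Suppose (1) holds with definition length $d$, and take $m=6n(d+3)$. Theorem 1 gives $\kappa(1/m,1/(6n))\le6n\,g(m)$. The same bound holds for $L_n^c$ with $s(m)$ in place of $g(m)$. Choose a polynomial $p(n)$ that is at least $m$, $6n\,g(m)$ and $6n\,s(m)$. Lemma 2 gives (3).

Suppose (3) holds. Put $\delta=1/(6n)$, $\varepsilon=\min(\delta,1/p(n))$ and $K=np(n)$. By Lemma 2, $\kappa(\varepsilon,\delta)\le K$ for both $L_n$ and $L_n^c$. The exponent in Theorem 2 is $\log K/\log(2n)$, which is bounded independently of $n$. This gives (1). □

The proof uses condition (1) at only one sample size. Small boundary sets for $6n(d+3)$ examples thus imply polynomial boundary sets for all sample sizes, in a possibly different enlargement.

The two bounds also determine the degree of growth.

**Definition 6** *The growth degree of a family is the infimum of the $k\ge0$ for which there are a polynomial $p$ and enlargements of definition length $p(n)$ with $g(m)\le p(n)m^k$ for all $n,m\ge1$.*

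*Its container degree is the infimum of the $k\ge0$ for which some polynomial $p$ satisfies $\kappa(1/m,\,p(n)/m)\le p(n)m^k$ for all $n,m\ge1$. The infimum of the empty set is $\infty$.*

**Theorem 4** *The growth degree of every family equals its container degree.*

**Proof:** Theorem 1 shows that the container degree is at most the growth degree. The case $m=1$ is covered by the single container $X$.

Conversely, suppose $\kappa(1/m,p(n)/m)\le p(n)m^k$ for all $n$ and $m$. Fix a positive integer $j$, and put
$$q=3p(n),\qquad \varepsilon=q^{-(j+1)},\qquad \delta=p(n)\varepsilon,\qquad K=q^{1+k(j+1)}.$$
Then $\kappa(\varepsilon,\delta)\le K$ and $1/(3\delta)=q^j\ge3$. Theorem 2 gives enlargements of polynomial definition length with
$$g(m)\le K\,m^{k+(k+1)/j}.$$
For fixed $j$ the factor $K$ is polynomially bounded in $n$. Since $j$ is arbitrary, the growth degree is at most $k$. □

A *star* of size $q$ in $L$ consists of instances $x_1,\dots,x_q$ and concepts $c_1,\dots,c_q$, with $x_i\in c_j$ exactly when $i=j$. Stars are known to control the VC dimension of the closure of a language under unions (see Hanneke [2024] for the dual statement). Here they produce a gap.

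**Corollary 1** *If the growth degree is less than $1$, then some enlargement of polynomial definition length has $g(m)=1$ for all $m$.*

**Proof:** Choose $k<1$ and $p$ as in the definition of container degree. For a star of size $q$, Example 1 with one group gives $q/p(n)\le p(n)q^k$. Star sizes are therefore polynomially bounded.

The members of an irredundant union of concepts form a star, since each covers an instance missed by the others. So adding all unions of concepts gives an enlargement of polynomial definition length. In it, the union of the concepts disjoint from $N$ is an upper cover by itself. □

The next corollary gives a convenient sufficient condition.

**Corollary 2** *Let $0<\alpha<1$ be a constant. Suppose that for every $n$, every distribution $\mu$ and every nonempty $D\subseteq L_n$, at least $\alpha|D|$ members of $D$ agree with one another on a set of probability at least $\alpha$. Then the family and its complement have growth degree at most $\alpha^{-1}\ln(1/\alpha)$.*

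**Proof:** Let $D$ consist of $1/m$-rare concepts, and put $t=\lceil\alpha^{-1}\ln m\rceil$. Apply the hypothesis $t$ times. Each time, use the surviving concepts and condition $\mu$ on the instances where agreement has not yet been secured. Stop early if these have probability zero.

At least $\alpha^t|D|$ concepts survive, and they agree outside a set of probability at most $(1-\alpha)^t\le1/m$. Their union is therefore $2/m$-rare. Lemma 2 gives $\kappa(1/m,2/m)\le n\lceil\alpha^{-t}\rceil$, and Theorem 4 applies. The hypothesis is unchanged by complementation. □

The hypothesis follows from a weighted form of the strong Erdős–Hajnal property, which is familiar from semialgebraic relations [Alon *et al.*, 2005]. For such relations, geometric cell decompositions already yield polynomial covers. The corollary shows that the agreement property alone is enough.

## 5 Growth That No Enlargement Avoids

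There are $2^n$ monotone conjunctions over $n$ Boolean attributes, so $g(m)\le2^n$ with no enlargement at all. Enlargement gains almost nothing over this.

**Theorem 5** *Fix $C\ge1$ and $0<\eta<1$. For all sufficiently large $n$, every enlargement of the monotone conjunctions with definition length at most $n^C$ has*
$$g(m)\ge2^{(1-\eta)n}\qquad\text{for some } m\le 2n^{2(C+1)/\eta}.$$

**Proof:** Put $w=\lceil(2(C+1)/\eta)\log n\rceil$, and form $k=\lfloor n/w\rfloor$ disjoint blocks of $w$ attributes. Call a subset of a block a *half* if it has $\lfloor w/2\rfloor$ members. The number $q$ of halves of a block satisfies $2^w/(w+1)\le q\le2^w$.

For each block and each half $H$ of it, take the instance in which the true attributes are those in $H$ and those outside the block. This gives $k$ groups of $q$ instances.

Choose one half from each block and conjoin all their attributes. This conjunction covers the instance for $H$ exactly when the half chosen from that block is contained in $H$, and hence equals $H$. This is the situation of Example 1. Theorem 1 with $m=q$ gives
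$$g(q)\ge\frac1{6n}\left(\frac q{d+3}\right)^k,$$
where $d\le n^C$ is the definition length. For large $n$,
$$\log\frac q{d+3}\ge w-(C+1)\log n\ge(1-\eta/2)w.$$
Since $wk\ge n-w$, it follows that
$$\log g(q)\ge(1-\eta/2)(n-w)-\log(6n)\ge(1-\eta)n$$
for large $n$. □

An upper cover for a larger language is also an upper cover for the conjunctions in it. The bound therefore applies to general conjunctions, decision lists and linear threshold functions over $n$ Boolean attributes. By the proof of Theorem 3, allowing an arbitrary partial order still leaves a boundary set of size at least $2^{(1-\eta)n/2}$.

Independent choices in many blocks are not the only cause of exponential growth. The lines of Example 2 have VC dimension at most two. Yet with $n=\lceil2\log q\rceil$ and $m=2(d+3)\le q$, Theorem 1 and Lemma 2 give $g(m)>q/(6n)$ in every enlargement of definition length $d$.

## 6 Consistency-Based Version Spaces

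Mitchell's algorithm, run in $L'$, keeps every consistent concept of $L'$. The added concepts must then be covered along with the original ones. All the lower bounds above still apply, but the upper bounds need not.

### 6.1 An Exponential Separation

**Theorem 6** *For every even $k\ge2$ there is a language $L$, with $n=O(k^2)$, that has the following properties.*

1. *Some enlargement of definition length $O(k^2)$ has $s(m)=g(m)=1$ for all $m$.*
2. *In every enlargement of definition length $d$ with $16(d+3)<2^k$, some consistency-based version space has a boundary set of size at least $2^{k/2}/(6d)$. Its sample has at most $16(d+3)$ examples and is consistent with a concept of $L$.*

**Proof:** The instances form $k$ rows, each a copy of $\{1,\dots,2^k\}$. A concept chooses in each row a ray, either $\{y\le a\}$ or $\{y\ge a\}$.

An intersection of concepts is an interval in each row, and a union is the complement of an interval in each row. Adding all such sets proves (1).

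For (2), put $q=16(d+3)$, and note that $q\ge d\ge k$. For $p\in\{1,\dots,q\}^k$, take $p_i$ as a positive example in row $i$. If one of these samples has $|S|>2^{k/2}$, there is nothing more to prove.

Otherwise consider, for each $p$, the $2^k$ concepts that choose a left or right ray ending at $p_i$ in every row. Some member $h_p$ of $S$ lies below at least $2^{k/2}$ of them. Among those, both directions occur in at least $k/2$ rows. Hence there is a set $I(p)$ of $k/2$ rows in each of which $h_p$ covers only $p_i$.

One set $I$ equals $I(p)$ for at least a $2^{-k}$ fraction of all $p$. These $p$ have at least $2^{-k}q^{k/2}$ different restrictions to $I$. Let $\mu$ be uniform on the first $q$ instances of the rows in $I$. The corresponding concepts $h_p$ are $1/q$-rare. As in Example 1, a $1/16$-rare set includes at most $(q/16)^{k/2}$ of the restrictions. The container number of $L'$ itself therefore satisfies
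$$\kappa(1/q,1/16)\ge2^{-k}16^{k/2}=2^k.$$

Apply Theorem 1 with $L'$ as both language and enlargement. Its proof uses $n$ only to bound the number of concepts, so $d$ may replace $n$. Some set of at most $q$ negative examples then has $|G|\ge2^k/(6d)$. The proof draws these examples from $\mu$. They are thus consistent with the concept that covers only the last instance of each row. □

Here any concepts that make $S$ small form a disperser, which makes $G$ large. Hirsh's definition escapes the problem because added concepts may be left out when they are not needed.

### 6.2 Boundary Sets of Constant Size

For constant size there is an exact criterion in Mitchell's setting, and it holds for infinite languages. Its structural content is the following theorem of Atminas [2022], in matrix form.

> For every $q$ there is a $u$ with the following property. Suppose a finite zero-one matrix contains neither the $q\times q$ identity matrix nor its complement, under any ordering of rows and columns. Then its rows and its columns can each be partitioned into at most $u$ classes so that, within every resulting block, the rows are linearly ordered by inclusion.

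**Theorem 7** *For any language $L$, finite or infinite, the following are equivalent.*

1. *In some enlargement of finite VC dimension, all consistency-based version spaces are definite and their boundary sets have bounded size.*
2. *The stars of $L$ and of $L^c$ have bounded size.*

**Proof:** Suppose (1) holds with VC dimension $v$ and bound $b$. Given a star of size $q\ge2$, restrict all concepts to its instances. Take its $q$ concepts as the language and the restricted $L'$ as the enlargement. Then $n=\lceil\log q\rceil$, $g(q)\le b$, and the definition length is $d=O((v+1)\log q)$ by Sauer's lemma. Example 1 and Theorem 1 give $q/(d+3)\le6nb$, which bounds $q$. The argument for $L^c$ is the same.

Suppose (2) holds. Atminas's theorem applies, with one value of $u$, to every finite part of the membership matrix. A violation of its conclusion involves only two rows and two columns. Compactness therefore gives partitions $X_1,\dots,X_u$ of $X$ and $D_1,\dots,D_u$ of $L$, such that the restrictions of $D_j$ to $X_i$ form a chain. Extend this to a maximal chain $C_{ij}$ of subsets of $X_i$. A maximal chain is closed under arbitrary unions and intersections.

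Let $E_j$ consist of all sets whose restriction to each $X_i$ lies in $C_{ij}$. It contains $D_j$, has VC dimension at most $u$, and is closed under unions and intersections. So if any of its members are consistent with a sample, there is a least and a greatest such member. The union of the $E_j$ has finite VC dimension and satisfies (1) with bound $u$. □

Condition (2) is equivalent to finiteness of the star number of Hanneke and Yang [2015]. They showed that the same condition characterizes distribution-free active learning of noise-free concepts to error $\epsilon$ from $O(\log(1/\epsilon))$ labels.

### 6.3 Equations over the Integers

Lines through points with $n$-bit integer coordinates form a language in which one negative example leaves $2^{\Omega(n)}$ maximal concepts. Over a finite field, Section 5 showed that no enlargement with short definitions repairs this. Over the integers, concepts about divisibility by two repair it even in Mitchell's setting.

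Fix $r$ and $t$. Let $X$ consist of the vectors in $\mathbb Z^r$ with first coordinate $1$ and all coordinates of absolute value below $2^n$. A *test* is an equation $a\cdot x=0$ with $a\in\mathbb Q^r$, or a comparison of one coordinate with a constant. Let $L$ consist of all Boolean combinations of $t$ tests. Polynomial equations of fixed degree in a fixed number of attributes are included by taking monomials as coordinates.

**Theorem 8** *The language $L$ has an enlargement of definition length $O(n^t)$ in which the consistency-based version space of any $m\ge1$ examples has boundary sets of size $O((mn)^{rt})$. The constants depend only on $r$ and $t$.*

The enlargement is built from two kinds of partition of $X$.

For rational $a\ne0$, let $v(a)$ be the exponent of $2$ in $a$, and let $v(0)=\infty$. For an invertible rational $r\times r$ matrix $M$, the *signature* of $x$ is the set of indices $i$ that minimize $v((Mx)_i)$. A *signature partition* groups the instances by their signatures under one matrix.

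For a coordinate $i$, write $x_i+2^n$ with $n+1$ binary digits. Given a binary string $u$ of length at most $n+1$, a *prefix partition* groups the instances by the length of the longest prefix that this expansion shares with $u$.

Call both kinds *basic*. The choice of matrix in the next proof is the retraction of a Bruhat–Tits building onto a membrane [Joswig *et al.*, 2007], written out in elementary terms.

**Lemma 4** *For every $P\subseteq X$ there is a list of $O((|P|+1)^rn^r)$ basic partitions with the following property. For every basic partition $\Pi$ there is a listed partition $\Pi'$ such that the $\Pi'$-class of each $x\in P$ is contained in its $\Pi$-class.*

**Proof:** Consider first a prefix partition with string $u$. If $u$ is a prefix of the expansion of some member of $P$, keep it. Otherwise replace $u$ by its shortest prefix that begins no such expansion. This does not change the class of any member of $P$. The resulting string is empty, or is a prefix of an expansion from $P$ followed by at most one more digit. There are $O((|P|+1)n)$ possibilities.

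Now consider a signature partition with matrix $M$. Let $R$ be the ring of rationals with $v\ge0$, so that $R/2R$ has two elements. Each nonzero $z\in\mathbb Q^r$ has a unique multiple $\tilde z=2^{-e}z$ with $M\tilde z\in R^r\setminus2R^r$. The signature of $z$ is the support of $M\tilde z$ modulo $2$.

Let $Y$ consist of $P$ and the $r$ unit vectors. Choose $z_1,\dots,z_r\in Y$ so that the matrix $B$ with columns $\tilde z_i=2^{-e_i}z_i$ has $v(\det B)$ as small as possible. Since $Y$ spans $\mathbb Q^r$, the matrix $B$ is invertible. Put $M'=B^{-1}$ and $T=MB$. The entries of $T$ lie in $R$, and $M=TM'$.

Let $x\in P$. Cramer's rule and the choice of $B$ give $M'\tilde x\in R^r$. This vector is not in $2R^r$, because its image $M\tilde x$ under $T$ is not. If $y$ has the same signature as $x$ under $M'$, then some multiple $y'$ of $y$ by a power of two satisfies
$$M'y'\equiv M'\tilde x\pmod{2R^r}.$$
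Multiplying by $T$ gives $My'\equiv M\tilde x\not\equiv0$. Hence $y$ and $x$ have the same signature under $M$, as required.

It remains to count the partitions obtained. There are at most $(|P|+r)^r$ choices of $z_1,\dots,z_r$. Let $\Delta_i(y)$ be their determinant with $z_i$ replaced by $y$. By Cramer's rule, the signature of $y$ under $M'$ consists of the indices that minimize $e_i+v(\Delta_i(y))$.

Each $\Delta_i(y)$ is an integer of absolute value at most $r!\,2^{rn}$. When it is nonzero, $v(\Delta_i(y))$ lies between $0$ and $b=\lceil rn+\log r!\rceil$. No signature changes if all the $e_i$ are shifted together. Nor does one change if a gap between consecutive values of the $e_i$ that exceeds $b+1$ is shortened to $b+1$. So the $e_i$ may be taken between $0$ and $(r-1)(b+1)$, which leaves $O(n^r)$ choices. □

**Proof of Theorem 8:** Let $L'$ consist of all unions of classes of the common refinement of any $t$ basic partitions. It is closed under complementation.

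A comparison with a constant is either trivial or a union of classes of a prefix partition. For an equation $a\cdot x=0$ with $a\ne0$, complete $a$ to an invertible matrix with $a$ as its first row, and multiply that row by $2^{-j}$. For large enough $j$, the signature of each $x\in X$ contains the index $1$ exactly when $a\cdot x\ne0$. Hence $L\subseteq L'$.

Let $c\in L'$ be consistent with a sample whose positive examples are $P$. Replace each of the $t$ partitions defining $c$ by a listed partition from Lemma 4. Let $h$ be the union of the classes of their common refinement that meet $P$. Then $h\in L'$ and $P\subseteq h\subseteq c$, so $h$ is consistent. If $c$ is minimal, then $c=h$.

Since $h$ is determined by $P$ and $t$ listed partitions, $|S|=O((mn)^{rt})$. Complementation gives the same bound for $G$.

Finally, apply Lemma 4 with $P=X$. It shows that every member of $L'$ is a union of classes of one of $2^{O(n)}$ partitions. Each of these has at most $\max(2^r,n+2)^t$ classes. The definition length is therefore $O(n^t)$. □

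## 7 Concluding Remarks

This paper has answered Hirsh's question about exponential growth for finite languages, when version spaces are taken in his general sense and may use added concepts with short definitions. Dispersers force large boundary sets in every such enlargement. In their absence, one enlargement gives polynomial boundary sets for all samples, and the container degree gives the best exponent.

The construction of Theorem 2 is not an efficient algorithm. Its definitions are short, but decoding one may take exponential time. It would be useful to know when the added concepts can also be found and evaluated quickly.

For consistency-based version spaces, no exact criterion for polynomial size has been obtained. Theorem 6 shows that such a criterion must be stricter than that of Theorem 3, and Theorem 8 shows that it must admit integer equations. Linear inequalities in a fixed number of integer attributes are a natural next case.
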